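# CONVEX CONSTRAINTS FOR WHICH ITERATED PROJECTIONS GIVE LEAST CHANGE SECANT UPDATES

Claude

*Autonomous unpublished manuscript*

## Abstract

A quasi-Newton method often has to keep its Jacobian approximation in a prescribed set of matrices. When that set is affine, Dennis and Schnabel proved that projecting alternately onto it and onto the solutions of the secant equation produces the least change update in the Frobenius norm, even if the two sets are disjoint.

We extend their theorem to a class of closed convex sets, whenever the update exists. These sets are built from four kinds of constraint acting on uncoupled subspaces: affine constraints, non-obtuse intersections of balls and half-spaces in one row, a ball in a block of rows, and an arbitrary closed convex set in an isoclinic subspace. We then prove a converse. For $n\ge3$, no other closed convex set of $n\times n$ matrices with nonempty interior has the property. Among closed convex sets of symmetric matrices with interior in the symmetric subspace, only those defined by bounds on the trace have it.

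## 1. Introduction

Consider solving $F(x)=0$, where $F:\mathbb R^n\to\mathbb R^n$, with a matrix $A$ standing in for the Jacobian. After a step $s\neq0$ that changes $F$ by $y$, one would like the next matrix to lie in the secant set

$$Q=Q(y,s)=\{M\in\mathbb R^{n\times n}: Ms=y\}.$$

Prior knowledge may also confine the approximations to a closed convex set $\mathcal A$, which takes precedence if the two demands conflict. Let $E$ be the set of points of $\mathcal A$ nearest to $Q$. If $E$ is nonempty, the least change update of $A\in\mathcal A$ is $A_+=P_EA$, where $P$ denotes projection in the Frobenius norm.

Powell [10] derived his symmetric update by projecting alternately onto $Q$ and $\mathcal A$. Cheney and Goldstein [4] had shown that, in finite dimensions, this iteration converges to some point of $E$ whenever $E$ is nonempty. We say that $\mathcal A$ has the *least change property* if

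$$\lim_{k\to\infty}(P_{\mathcal A}P_Q)^kA=P_EA \tag{1.1}$$

for every $A\in\mathcal A$ and every secant set for which $E$ is nonempty. Dennis and Schnabel [7, Theorems 3.1 and 3.2] proved that every affine set has this property.

Inequality constraints can destroy (1.1). The established remedy is to change the iteration: Bauschke and Borwein [1] proved that Dykstra's algorithm, which carries correction terms, finds $P_EA$ for any two closed convex sets. Bauschke, Burachik, Herman and Kaya [2] collect cases where the uncorrected iteration suffices, including a cone with a ball and a line with a square, and they ask for more. We know of no earlier necessary and sufficient condition for (1.1). We give one for all closed convex sets with interior when $n\ge3$, with no smoothness assumption and no restriction on how the constraints link the rows.

Section 2 treats three kinds of nonaffine constraint. Section 3 combines them and states the converse, which is proved in section 4. Section 5 gives particular updates and settles the symmetric case. Section 6 discusses the use and limits of the results.

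We write $\langle M,M'\rangle=\operatorname{trace}(M^TM')$, with norm $\|\cdot\|$, and always scale $s$ to unit length. Put

$$K_s=\{M:Ms=0\},\qquad M_s=M(I-ss^T),$$

so that $M_s$ is the projection of $M$ onto $K_s$, and $K_s^\perp=\{vs^T\}$. For a subspace $U\subset\mathbb R^n$, the *block* $\mathcal R_U$ consists of the matrices with range in $U$. The projection of $M$ onto it is $P_UM$. For a unit vector $u$ we call $\mathcal R_u=\{u\xi^T:\xi\in\mathbb R^n\}$ a *row*. Coordinate vectors $u$ give the ordinary rows.

## 2. Deriving least change updates for three kinds of constraint

Call a pair $(C,Q)$ of nonempty closed convex sets in a Euclidean space *exact* if $E$ is empty or the analogue of (1.1) holds from every point of $C$. Two affine sets form an exact pair [7, Theorem 3.1]. When $E$ is nonempty, exactness is equivalent to

$$P_EP_CP_Qx=P_Ex\quad\text{for all }x\in C. \tag{2.1}$$

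Indeed, $x$ and $P_CP_Qx$ lead to the same limit. Conversely, (2.1) makes $P_E$ constant along a sequence that converges to a point of $E$.

On a single row the secant equation defines a hyperplane. Consider constraint functions

$$g_i(z)=\tfrac12\kappa_i\|z\|^2+\langle n_i,z\rangle+\beta_i,\qquad\kappa_i\ge0,$$

and put $[g_i,g_j]=\langle n_i,n_j\rangle-\kappa_i\beta_j-\kappa_j\beta_i$. Expansion gives

$$\langle\nabla g_i(z),\nabla g_j(z)\rangle=[g_i,g_j]+\kappa_ig_j(z)+\kappa_jg_i(z). \tag{2.2}$$

A set is *acute* if, within its affine hull, it is given by finitely many inequalities $g_i\le0$ that hold strictly at some point and satisfy $[g_i,g_j]\le0$ for $i\ne j$. For two half-spaces, this means that the outer normals have nonpositive inner product. For a ball and a half-space, it means that the center is not interior to the half-space. For two balls, it means $\|c_1-c_2\|^2\ge r_1^2+r_2^2$.

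Acute polyhedra go back to Coxeter [6]. For linearly independent linear constraints, the monotonicity of multipliers used next is Cottle's [5]. Related properties of projection paths on polytopes are studied in [8, 9].

**Lemma 2.1:** An acute set $C$ and a hyperplane $Q$ form an exact pair.

**Proof:** Let $x\in C$ and $Q=\{z:\langle a,z\rangle=c\}$, with $\|a\|=1$ and $\langle a,x\rangle\le c$. Put $\gamma(t)=P_C(x+ta)$. We work in the affine hull of $C$, and write $a'$ for the component of $a$ parallel to it. For $0\le t_1<t_2$ and $z_j=\gamma(t_j)$, there are nonnegative complementary multipliers with

$$x+t_1a'-z_1=\sum\mu_i\nabla g_i(z_1),\qquad x+t_2a'-z_2=\sum\lambda_i\nabla g_i(z_2).$$

Let $\theta=t_1/t_2$. Eliminating $a'$ gives

$$\sum(\mu_i-\theta\lambda_i)\nabla g_i(z_1)=(1-\theta)(x-z_1)+\theta\Big(1+\sum\lambda_i\kappa_i\Big)(z_2-z_1).$$

Let $w$ be the sum of the terms on the left with positive coefficients. It is normal to $C$ at $z_1$, so its inner product with the right side is at most $0$. By (2.2), its inner product with the left side is at least $\|w\|^2$. Thus $w=0$. A strictly feasible point prevents a positive combination of active gradients from vanishing, so $\mu_i\le\theta\lambda_i\le\lambda_i$ for every $i$.

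Subtracting the two multiplier equations, with $\sigma=1+\sum\mu_i\kappa_i$, gives

$$(t_2-t_1)a'+\sigma(z_1-z_2)=\sum(\lambda_i-\mu_i)\nabla g_i(z_2).$$

The right side is normal to $C$ at $z_2$. Hence $P_C(\gamma(t_1)+ta)=\gamma(t_1+\sigma t)$ for all $t\ge0$.

The iterates obey $x_{k+1}=P_C(x_k+(c-\langle a,x_k\rangle)a)$. Nonexpansiveness keeps $\langle a,x_k\rangle\le c$, so by induction $x_k=\gamma(t_k)$ with $t_k\ge0$. Thus $x_k$ minimizes $\frac12\|z-x\|^2-t_k\langle a,z\rangle$ on $C$. Every $e\in E$ has $\langle a,e\rangle\ge\langle a,x_k\rangle$, and therefore $\|x_k-x\|\le\|e-x\|$. The limit lies in $E$, so it is $P_Ex$. ∎

**Lemma 2.2:** A ball and an affine set form an exact pair.

**Proof:** Let the ball have center $0$ and radius $r$, and write $Q=q+K$ with $q\perp K$. If $\|q\|\ge r$, then $E$ is a point. Otherwise $E=q+\{w\in K:\|w\|\le\rho\}$, where $\rho^2=r^2-\|q\|^2$. A step leaves the $K$ component $w$ unchanged if $\|w\|\le\rho$. If $\|w\|>\rho$, it multiplies $w$ by $r/(\|q\|^2+\|w\|^2)^{1/2}$, which leaves its length above $\rho$. This gives (2.1). ∎

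Call a subspace $V$ of matrices *isoclinic* if there is a matrix $G$ with $M^TM=\|M\|^2G$ for all $M\in V$. By polarization,

$$\langle Ms,M's\rangle=\langle M,M'\rangle\,s^TGs\qquad(M,M'\in V). \tag{2.3}$$

**Lemma 2.3:** Let $V$ be isoclinic, let $C\subset V$ be nonempty, closed and convex, and let $\mathcal A=\{M:P_VM\in C\}$. Then $\mathcal A$ has the least change property. If $g=s^TGs<1$, then

$$A_+=\tilde A+\frac{(P_Cc_0-c_0)_s}{1-g},\qquad\tilde A=A+(y-As)s^T,\quad c_0=P_V\tilde A. \tag{2.4}$$

**Proof:** If $g=1$, then $V\perp K_s$. In that case $E$ is a translate of $K_s$ and no step changes the $K_s$ component, so (2.1) holds.

Let $g<1$. Let $q_k$ be the successive iterates in $Q$, starting with $\tilde A$, and put $c_k=P_Vq_k$. Then $q_{k+1}=q_k+(P_Cc_k-c_k)_s$. By (2.3), $c_{k+1}=c_k+(1-g)(P_Cc_k-c_k)$. Hence $P_Cc_k=P_Cc_0$ for all $k$, and summing a geometric series shows that the limit is (2.4). This limit lies in $\mathcal A\cap Q$ and equals $\tilde A-N_s$, where $N=(c_0-P_Cc_0)/(1-g)$ is normal to $\mathcal A$ there. It is therefore $P_{\mathcal A\cap Q}A$. ∎

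## 3. Combining constraints using iterated projections

Call $M$ and $M'$ *uncoupled* if $\langle Ms,M's\rangle=0$ for all $s$. Uncoupled matrices are orthogonal. Call $\mathcal A$ *standard* if

$$\mathcal A=\{M:P_{V_i}M\in C_i,\ i=1,\dots,p\},$$

where the subspaces $V_i$ are pairwise uncoupled and each nonempty $C_i\subset V_i$ is of one of these kinds:

(a) $C_i$ is affine;

(b) $V_i$ is a row and $C_i$ is acute;

(c) $V_i$ is a block and $C_i$ is a ball;

(d) $V_i$ is isoclinic and $C_i$ is closed and convex.

**Theorem 3.1:** Every standard set has the least change property.

**Theorem 3.2:** Let $n\ge3$, and let $\mathcal A\subset\mathbb R^{n\times n}$ be closed and convex with nonempty interior. If (1.1) holds for every $A\in\mathcal A$ and every secant set that meets the interior of $\mathcal A$, then $\mathcal A$ is standard. In particular, $\mathcal A$ has the least change property if and only if it is standard.

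A single constraint of kind (a) is the setting of [7]. We prove the first theorem now and the second in the next section.

**Proof of Theorem 3.1:** Fix $s$ and $y$. The spaces $V_i+V_iss^T$ are mutually orthogonal and invariant under the projector $M\mapsto Mss^T$. The orthogonal complement of their sum is also invariant. Both $\mathcal A$ and $Q$ are therefore products over this decomposition, and so are $E$ and the iteration. Each factor is exact, by [7, Theorem 3.1] or by one of Lemmas 2.1–2.3. ∎

## 4. Recovering the constraints from the iteration

Throughout this section $n\ge3$. Call a set *good* if it satisfies the hypotheses of Theorem 3.2. We first find the local shape of a good set and then show how the local pieces continue.

Write $\mathcal N(Z)$ for the normal cone of $\mathcal A$ at $Z$, and $d_{\mathcal A}$ for the distance to $\mathcal A$. A boundary point is *smooth* if its normal cone is a ray. We use these standard facts; for the first two see [12, §§11, 18, 23, 25].

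- **(F1)** Smooth points are dense in the boundary. Each normal cone is generated by limits of normals at smooth points. The set is the intersection of its supporting half-spaces at smooth points.
- **(F2)** An affine set $Z+K$ through a boundary point meets the interior exactly when no nonzero normal at $Z$ is orthogonal to $K$. The intersection then has normal cone $\mathcal N(Z)+K^\perp$ at $Z$.
- **(F3)** Projections onto increasing closed convex sets converge to the projection onto the closure of their union. In particular, $(Z+tW-P_{\mathcal A}(Z+tW))/t\to P_{\mathcal N(Z)}W$ as $t\downarrow0$.
- **(F4)** If all normals near a point are orthogonal to $W$, the set is locally invariant under translation along $W$. This follows by differentiating $d_{\mathcal A}^2$.

**Lemma 4.1:** Let $C$ be closed and convex, let $Z\in C$, and put $C_k=k(C-Z)$. Let $T=\overline{\bigcup C_k}$ be the tangent cone. If an affine set $Q$ meets the relative interior of $T$ and $(C_k,Q)$ is exact for all large $k$, then $(T,Q)$ is exact.

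**Proof:** The assumption on $Q$ gives $T\cap Q=\overline{\bigcup(C_k\cap Q)}$. By (F3) and nonexpansiveness, (2.1) passes to the limit. ∎

Translates and dilates of secant sets are secant sets, so tangent cones of good sets are good. This permits an induction like the dimension reduction of geometric measure theory. Let $V$ now denote the span of all normals of $\mathcal A$, so that $V^\perp$ consists of the directions of the lines in $\mathcal A$. Until the final proof we assume:

**(H)** $\mathcal A$ is good, and its tangent cones are standard at all boundary points outside a set $L$. Either $L$ is empty, or $\mathcal A$ is a cone with $\dim V\ge2$ and $L=V^\perp$.

Outside $L$, each normal cone is then a sum of pairwise uncoupled cones, which we call its *parts*. A part either spans an isoclinic subspace or is generated by finitely many elements of one row with pairwise nonpositive inner products.

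Call a boundary point outside $L$ *narrow* if any two nonzero normals there have positive inner product. Narrow points form a relatively open set that contains the smooth points. At a narrow point the normal cone spans an isoclinic subspace. Thus $G(Z)=N^TN$ is independent of the unit normal $N$ chosen at $Z$. It is continuous in $Z$ and has trace $1$.

For a unit matrix $N$ define

$$\tau_s(N)=\|Ns\|^2N-Nss^T,\qquad\mathcal T(N)=\{N\Sigma:\Sigma=\Sigma^T,\ \langle N\Sigma,N\rangle=0\}.$$

The $\tau_s(N)$ span $\mathcal T(N)$, and they sum to zero over any orthonormal basis. A linear functional that is nonpositive on all of them therefore vanishes on all of them. Consequently they positively span $\mathcal T(N)$, even if $s$ is restricted to a dense set. Call $N$ *free* if $\mathcal T(N)\perp V$; this is a closed condition.

Note that $\mathcal T(ub^T)=\{u\xi^T:\xi\perp b\}$. A matrix uncoupled from $N$ is orthogonal to $\mathcal T(N)$, and one uncoupled from $ub^T$ is orthogonal to $\mathcal R_u$. We need one more algebraic fact.

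- **(F5)** If $N,N'$ are independent but $Ns,N's$ are dependent on a nonempty open set of $s$, then $N$ and $N'$ lie in one row.

To see this, note that the dependence extends to all $s$. If $N$ had rank at least two, comparing $s$, $s'$ and $s+s'$ with $Ns,Ns'$ independent would give $N'=\lambda N$. So both matrices have rank one, and their ranges agree.

Exactness enters through the following lemma.

**Lemma 4.2:** Let $Z\in\partial\mathcal A$, let $Z+K_s$ meet the interior, and let $p=Z+N_s$ with $N\in\mathcal N(Z)$. If $p+vs^T\in\mathcal A$ for some $v$, then

$$(p-P_{\mathcal A}p)_s\in\operatorname{span}\{N'_s:N'\in\mathcal N(Z)\}.$$

**Proof:** Take $Q=Z+K_s$ and $A=p+vs^T$. Then $P_QA=p$ and $P_EA=Z$. By (2.1), $P_EP_{\mathcal A}p=Z$. Now (F2) gives $P_{\mathcal A}p-Z\in\mathcal N(Z)+K_s^\perp$. ∎

The next proof shows that a secant set cuts the boundary at a constant angle, a nonsmooth relative of Joachimsthal's theorem. The parallelogram law then determines the boundary.

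**Lemma 4.3:** Each narrow point is of one of two types. Either it is *flat*, meaning that $G$ is constant near it, or it is *round*, meaning that near it $\mathcal A$ coincides with a cylinder $\{M:\|P_UM-M_0\|\le r\}$, where $M_0\in\mathcal R_U$.

**Proof:** Translate the point to $0$, and fix $s$ with $0<s^TG(0)s<1$. By (F2), both $K_s$ and $K_s^\perp$ meet the interior, and so do their small translates. Near $0$, write the boundary as a graph in an interior direction belonging to $K_s$, over a product of balls. Each secant set $Q$ for this $s$ then cuts the graph in a connected piece.

We claim that $g(Z)=s^TG(Z)s$ is constant on each piece. Let $E=\mathcal A\cap Q$. On the open set of $q\in Q\setminus E$ that project into the piece, put

$$Z=P_Eq,\qquad W=\frac{q-Z}{\|q-Z\|},\qquad\phi_t(q)=\frac{d_{\mathcal A}(Z+tW)}t.$$

These functions are locally Lipschitz, and $W=N_s$ for some $N\in\mathcal N(Z)$. At a point of differentiability, any directional derivative $\dot Z$ lies in $K_s$ and is orthogonal to $\mathcal N(Z)$. For small $t$, Lemma 4.2 therefore gives

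$$\dot\phi_t=\langle\nabla d_{\mathcal A}(Z+tW),\dot W\rangle.$$

By (2.3), $P_{\mathcal N(Z)}W=(1-g)N$. So by (F3), $\phi_t\to\sqrt{1-g}$ and $\dot\phi_t\to\langle W,\dot W\rangle/\|N\|=0$ as $t\downarrow0$. The derivatives are locally bounded, uniformly in $t$. Hence $g(P_Eq)$ is locally constant in $q$. The continuous function $g$ thus takes only countably many values on the connected piece, which proves the claim. In other words, $s^TG(Z)s$ is a continuous function of $Zs$ near $0$.

Choose an orthonormal basis $e_i$ such that this conclusion applies to every $e_i$ and $(e_i\pm e_j)/\sqrt2$. Almost every basis will do. Write

$$e_i^TG(Z)e_i=f_i(Ze_i),\qquad(e_i\pm e_j)^TG(Z)(e_i\pm e_j)=f_{ij}^\pm(Ze_i\pm Ze_j).$$

Since $n\ge3$, the boundary is also a graph in a direction $ve_k^T$ with $k\ne i,j$. So $(Ze_i,Ze_j)$ fills a neighborhood of zero, and on it

$$f_{ij}^+(a+a')+f_{ij}^-(a-a')=2f_i(a)+2f_j(a').$$

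Differentiate once in $a$ and once in $a'$, in the sense of distributions. This shows that the Hessians of $f^\pm_{ij}$ are equal and constant. Thus $f_i(a)=f_i(0)+2b_i^Ta+a^T\Gamma a$ for one symmetric $\Gamma$, and $f_{ij}^\pm$ has the same form with $b_i\pm b_j$. Setting $Be_i=b_i$ and polarizing gives

$$G(Z)=G(0)+B^TZ+Z^TB+Z^T\Gamma Z. \tag{4.1}$$

Taking traces, we find $2\langle B,Z\rangle+\langle\Gamma Z,Z\rangle=0$ on the boundary near $0$.

Suppose $B\ne0$. The boundary then coincides near $0$ with this smooth quadric, and $B=\kappa N$ for the unit normal $N$. The derivative of the unit normal along $T\perp N$ is $\kappa^{-1}\Gamma T$ plus a multiple of $N$. Differentiate (4.1) and pair with a symmetric $\Sigma$ for which $N\Sigma\perp N$. The result is

$$\langle T,(\Gamma-\kappa^2I)N\Sigma\rangle=0\quad\text{for all }T\perp N.$$

For $M\ne0$, the map $\Sigma\mapsto M\Sigma$ has rank at least $n-1\ge2$ on a hyperplane of symmetric matrices. Therefore $\Gamma N=\kappa^2N$.

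The same argument applies at nearby boundary points $Z$, with $B+\Gamma Z$ in place of $B$. By continuity, all nearby normals lie in $\mathcal R_U$, where $U$ is the eigenspace of $\Gamma$ for $\kappa^2$. On $\mathcal R_U$ the quadric is a sphere. By (F4) and convexity, the point is round.

Suppose $B=0$ but $\Gamma\ne0$. Choose a nearby boundary point with $\Gamma Z\ne0$. By the preceding argument $\Gamma(\Gamma Z)=\lambda\Gamma Z$ for some $\lambda$. Then $\|\Gamma Z\|^2=\lambda\langle\Gamma Z,Z\rangle=0$, which is impossible. In the remaining case $B=\Gamma=0$, and the point is flat. ∎

For a smooth point $Z$ with unit normal $N$, let $\mathcal B$ be its cylinder if $Z$ is round, and its supporting half-space if $Z$ is flat. In the flat case put $\Lambda(Z)=\mathcal A\cap(Z+\mathcal T(N))$.

**Lemma 4.4:** (i) If $Z$ is smooth and flat, $\Lambda(Z)$ is a neighborhood of $Z$ in $Z+\mathcal T(N)$. Its relative interior consists of smooth flat points with normal $N$.

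(ii) Let $Z$ be smooth, $N_s\ne0$, $t>0$ and $p=Z+tN_s$. If $p+vs^T$ is interior to $\mathcal A$ for some $v$, then $P_{\mathcal A}p=P_{\mathcal B}p$. If, in addition, $\mathcal A$ coincides with $\mathcal B$ near $Z$, it does so near $P_{\mathcal B}p$.

**Proof:** (i) Let $0<\|Ns\|<1$ and let $t>0$ be small. By Lemma 4.2, $\nu=\nabla d_{\mathcal A}(Z+tN_s)$ has $\nu_s$ parallel to $N_s$. Their lengths agree because $G$ is constant. Their directions agree because the distance increases with $t$. Hence $d_{\mathcal A}(Z+tN_s)=t\|N_s\|^2$, which is also the distance to $\mathcal B\supset\mathcal A$. The projection onto $\mathcal B$, namely $Z+t\tau_s(N)$, therefore lies in $\mathcal A$. Positive spanning and convexity give the neighborhood.

Relative interior points of $\Lambda(Z)$ share one normal cone. They are not round, since the boundary of a cylinder contains no segment in a direction of $\mathcal T(N)$.

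(ii) For $s'$ near $s$, let $Z'$ be the projection of $p$ onto $\mathcal B\cap(p+K_{s'})$. It is near $Z$, and in the flat case it lies in $Z+\mathcal T(N)$. So $Z'$ is a smooth point of $\mathcal A$, and $\mathcal A$ and $\mathcal B$ have the same normal $N'$ there. For a half-space or a cylinder, both $p-Z'$ and $(\nabla d_{\mathcal B}(p))_{s'}$ are positive multiples of $N'_{s'}$. Lemma 4.2 yields

$$\nabla d_{\mathcal A}(p)=\lambda(s')\nabla d_{\mathcal B}(p)+w(s')s'^T.$$

Choose two independent values of $s'$ whose span does not contain all rows of $\nabla d_{\mathcal B}(p)$. Subtraction shows first that the two values of $\lambda$ agree, and then that $w=0$. The two unit gradients are thus parallel.

By convexity the hypothesis holds along the whole segment from $Z$ to $p$. Both distances increase along it, so the gradients are equal there, and hence so are the distances. This gives $P_{\mathcal A}p=P_{\mathcal B}p$.

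For the last assertion, vary $Z$ in $\partial\mathcal B$. The map $Z\mapsto P_{\mathcal B}(Z+tN_s)$ is a homeomorphism of $\partial\mathcal B$. So a neighborhood of $P_{\mathcal B}p$ in $\partial\mathcal B$ lies in $\partial\mathcal A$, with the same outer normals. ∎

**Corollary 4.5:** (i) Let $Z$ be smooth and flat, and let $Z^*$ be a relative boundary point of $\Lambda(Z)$. Then every $s$ in some nonempty open set is annihilated by some nonzero normal at $Z^*$.

(ii) Let $Z$ be smooth with unit normal $ub^T$, and let $\xi\perp b$. If $Z+u\xi^T+vb^T$ is interior to $\mathcal A$ for some $v$, then $P_{\mathcal B}(Z+u\xi^T)\in\mathcal A$. If also $\mathcal A$ coincides with $\mathcal B$ near $Z$, this projection is a limit of boundary points in $Z+\mathcal R_u$ near which the two sets coincide.

**Proof:** (i) Otherwise, by (F2), $Z^*+K_s^\perp$ meets the interior for a dense set of $s$. For each such $s$ with $N_s\neq0$, Lemma 4.4 applies with one small $t$ at all nearby relative interior points of $\Lambda(Z)$. In the limit $Z^*+t\tau_s(N)\in\Lambda(Z)$. Positive spanning puts $Z^*$ in the relative interior, a contradiction.

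(ii) We may assume $\xi\ne0$. Take $s$ along $b-\epsilon\xi$ and $t=1/\epsilon$. As $\epsilon\downarrow0$, we have $s\to b$ and $tN_s\to u\xi^T$. Apply Lemma 4.4(ii). ∎

We can now dispose of cones with $\dim V=2$. Let $N_1,N_2$ be the extreme unit normals and $c=\langle N_1,N_2\rangle$. If both are free, then

$$\langle N_1s,N_2s\rangle=c\|N_1s\|^2=c\|N_2s\|^2\quad\text{for all }s. \tag{4.2}$$

So they are uncoupled or span an isoclinic subspace. If $N_1$ is not free, Corollary 4.5(i) and (F5) put both in one row. Corollary 4.5(ii) then shows that orthogonal projection onto $N_1^\perp$ maps the cone into itself, which forces $c\le0$. In each case the cone is standard. From here on we assume $\dim V\ge3$ whenever $L$ is nonempty.

A *wall* is a set $\mathcal B$ that coincides with $\mathcal A$ near some boundary point and has one of two forms. It is either a cylinder as in Lemma 4.3, with block $\mathcal R_U$, or a half-space whose unit normal $ub^T$ is not free, with block $\mathcal R_u$. The boundary points near which $\mathcal A$ and $\mathcal B$ coincide form its *contact set* $\mathcal F$.

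**Lemma 4.6:** A narrow point with no free normal belongs to the contact set of a wall.

**Proof:** We may assume that the point is flat. Take a boundary neighborhood $\Omega$ of narrow points on which $G$ is constant, no normal is free, and any two unit normals have positive inner product.

We begin with an observation. Let $N$ be a unit normal at $Z\in\Omega$, and let $Z^*\in\mathcal A\cap(Z+\mathcal T(N))$ lie outside $L$. Then

$$\mathcal N(Z^*)\text{ contains }\mathcal N(Z)\text{ and has only one part.} \tag{4.3}$$

Indeed, $\mathcal N(Z)\perp\mathcal T(N)$ by (2.3). So $\mathcal N(Z)$ is the face of $\mathcal N(Z^*)$ orthogonal to $Z-Z^*$, and narrowness puts this face in one part. Any other part is uncoupled from $N$, so it too lies in the face and must vanish.

*First we show that $G$ has rank one.* For smooth $Z\in\Omega$, the set $\Lambda(Z)$ has relative boundary points, because $N$ is not free. Suppose one of them lies outside $L$. Its single part is not isoclinic, by Corollary 4.5(i). So the part lies in a row, and $G$ has rank one.

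Suppose instead that all such points, for all smooth $Z\in\Omega$, lie in $L$. Every line $Z+\mathbb R\tau$ with $\tau\in\mathcal T(N)\setminus L$ then meets $L$. Hence

$$P_V\mathcal T(N)=\mathbb RP_VZ. \tag{4.4}$$

The normals at smooth points of $\Omega$ span $V$. For if a nonzero $W\in V$ were orthogonal to them, (F1), (F4) and (4.4) would make every such $P_VZ$ parallel to $W$. That would put $\Omega$ in $L+\mathbb RW$, which has codimension at least two.

By (4.4), for $M\in V$,

$$\langle Ns,Ms\rangle-\langle N,M\rangle s^TGs=\langle Z,M\rangle\,\delta_Z(s),$$

where $\delta_Z$ is a nonzero quadratic form of trace zero. For two smooth points with different normals, symmetry gives $\langle Z,N'\rangle\delta_Z=\langle Z',N\rangle\delta_{Z'}$. Both coefficients are negative, since $\mathcal A$ is a cone. All the $\delta_Z$ are thus multiples of one form $\delta$. By linearity there is a symmetric operator $J$ on $V$ with

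$$\|Ms\|^2=\|M\|^2s^TGs+\langle JM,M\rangle\,\delta(s).$$

For each eigenvalue $\lambda$ of $J$, the form $s^TGs+\lambda\delta(s)$ has trace $1$ and so is nonzero for almost all $s$. For such $s$, no nonzero $M\in V$ has $Ms=0$. This contradicts Corollary 4.5(i).

*Next we show that the normal is locally constant.* We now have $G=bb^T$, so all unit normals on $\Omega$ have the form $ub^T$. By (F4), after shrinking $\Omega$, its points are $yb^T+W$, where $W$ runs independently of $y$ over an open ball $\Omega'\subset K_b$. The normal cone depends only on $y$. For each $y$, choose a unit normal $u(y)b^T$ that is a limit of normals at smooth points. Define

$$\mathcal D=\overline{\{M_b:M\in\mathcal A\}},\qquad\Delta(y)=\partial\mathcal D\cap\big(\Omega'+\mathcal T(u(y)b^T)\big),$$

with the boundary taken in $K_b$.

By Corollary 4.5(ii) and closure, $yb^T+W^*\in\mathcal A$ whenever $W^*\in\mathcal D\cap(\Omega'+\mathcal T(u(y)b^T))$. Since the normal is not free, $\Delta(y)$ is a nonempty open subset of $\partial\mathcal D$.

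Let $W^*\in\Delta(y)$, and suppose $Z^*=yb^T+W^*\notin L$. The normals of $\mathcal D$ at $W^*$ are normals of $\mathcal A$ at $Z^*$, and they annihilate $b$. The single part in (4.3) is therefore not isoclinic. It follows that

$$\mathcal N(Z^*)\subset\mathcal R_{u(y)}. \tag{4.5}$$

Assume first that every $\Delta(y)$ contains a point $W^*$ outside $L_b=\{M_b:M\in L\}$. By (4.3) and (4.5), all points of $\Omega$ are smooth, so $u$ is continuous. The same $W^*$ lies in $\Delta(y')$ for $y'$ near $y$. A nonzero normal of $\mathcal D$ at $W^*$ then lies in both rows, so $u(y')=u(y)$.

Otherwise $L_b$ contains an open part of $\partial\mathcal D$. Since $\mathcal D$ is then a cone invariant under $L_b$, it is a half-space. If $Z^*\in L$ for some smooth $Z=yb^T+W$, then $Z\in L+K_b$. Every normal occurring on $\Omega$ is then orthogonal to $Z$, and hence is normal at $Z$. If this never happens, (4.5) puts the normal of $\mathcal D$ in $\mathcal R_{u(y)}$ for all smooth points. Either way the unit normal is constant.

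Thus the boundary is locally a hyperplane with normal $ub^T$, as required. ∎

We next establish the following statement for every wall with block $\mathcal R_U$.

**(W)** The set $C_U=\overline{P_U\mathcal A}$ is either a ball, or an acute subset of a row with two nonparallel normals. Moreover, $C_U+(Z-P_UZ)\subset\mathcal A$ for every $Z\in\mathcal F$.

We use Bony's invariance theorem [3]. Suppose a smooth vector field is tangent to every open ball disjoint from a closed set, at each point where the ball touches that set. Then every integral curve that meets the set stays in it. The theorem is local, so it applies in coordinates on a manifold.

**Lemma 4.7:** (W) holds when $\dim U\ge2$.

**Proof:** Normalize the wall to $\|P_UM\|\le1$, so that its normal at $Z$ is $N=P_UZ$. Work on the part of its boundary where $N$ has rank at least two. The flow of $\tau_s(N)$ multiplies $N$ on the right by $e^{-\theta ss^T}$ and renormalizes. For $\theta=\log(1+t)$, this is the map $Z\mapsto P_{\mathcal B}(Z+tN_s)$.

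Let a coordinate ball inside $\mathcal F$ touch the complement at $Z^*$. The tangent cone of $\mathcal A$ there contains the tangent directions into the ball. These have the form $\{T\perp N:\langle T,N'\rangle\le0\}$, with $N'\perp N$. All normals at $Z^*$ therefore lie in the span of $N$ and $N'$. By (F5) and (F2), $Z^*+K_s^\perp$ meets the interior for a dense set of $s$.

For such $s$, Lemma 4.4 shows that the flow keeps nearby points of $\mathcal F$ in $\mathcal F$ for a fixed short time. Hence $\langle\tau_s(N),N'\rangle\le0$, since otherwise the flow would carry a point of the ball to $Z^*$. Positive spanning gives equality for all $s$. By Bony's theorem, these flows preserve $\mathcal F$ where the rank is at least two.

The matrices $e^{\theta ss^T}$ generate all matrices of positive determinant, because symmetric matrices and their commutators span $\mathbb R^{n\times n}$. Fix $Z\in\mathcal F$ and consider the sphere $\partial\mathcal B\cap(Z+\mathcal R_U)$. It contains a point of $\mathcal F$ at which $N$ has rank $\dim U$. If $\dim U<n$, the orbit of this point is dense in the sphere.

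If $\dim U=n$, the orbit consists of the unit matrices with one sign of determinant. Then $\overline{\mathcal F}$ contains every singular unit matrix. Since $n\ge3$, the tangent cone at $e_1e_1^T$ contains $\pm e_ie_j^T$ for all $(i,j)\ne(1,1)$, so this point is smooth. It is a limit of points of $\mathcal F$, so Lemma 4.3 puts it in $\mathcal F$. Thus $\mathcal F$ contains both signs of determinant and is again dense in the sphere.

In both cases the whole sphere lies in $\mathcal A$, and its normals are normals of $\mathcal A$. This gives (W). ∎

**Lemma 4.8:** (W) holds when the block is a row $\mathcal R_u$.

**Proof:** Let $Z\in\mathcal F$, $Y=Z+\mathcal R_u$ and $C=\mathcal A\cap Y$. The slice $Y$ meets the interior of $\mathcal A$. The set $C$ is not a half-space or a slab, because the wall is round or has a normal that is not free.

By closure, it suffices to treat a dense set of $Z$. We may therefore assume that $Y\cap L$ is empty or has codimension at least three in $Y$. Indeed, almost every slice misses $L$ unless $L+\mathcal R_u$ is the whole space, and in that case the codimension is $\dim V$. It follows that $\partial C\setminus L$ is connected.

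Consider all walls with block $\mathcal R_u$ whose contact sets $\mathcal F_i$ meet $Y$. Their traces on $Y$ are balls or half-spaces $B_i=\{g_i\le0\}$, which we call *sides*. Let $R_i$ be the nearest point map onto $\partial B_i$, defined away from the center. We claim that

$$C\subset B_i,\qquad R_iC\subset\overline{\mathcal F_i\cap Y}=C\cap\partial B_i. \tag{4.6}$$

For a half-space this is Corollary 4.5(ii). For a ball, normalize it to the unit ball of $Y$, and let $x\ne0$ be interior to $C$. The same corollary shows that, for $0<\theta\le1$, normalizing $z+\theta(x-\langle x,z\rangle z)$ maps $\overline{\mathcal F_i\cap Y}$ into itself. A maximizer of $\langle x,z\rangle$ on that set must therefore be $x/\|x\|$. The supporting half-space there gives $\|x\|\le1$, and (4.6) follows.

By (4.6), every normal $\nu$ of $C$ at a point $z$ satisfies

$$\langle\nu,\nabla g_i(z)\rangle\le0\quad\text{if }g_i(z)<0. \tag{4.7}$$

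By density, $\langle\nabla g_i,\nabla g_j\rangle\le0$ on $C\cap\partial B_j$ for $i\neq j$. If $B_j$ is a half-space, (2.2) gives $[g_i,g_j]\le0$. If both sides are balls, take a point of $C$ farthest from a line through both centers. By (4.6) it lies on both spheres, and (2.2) gives the same inequality.

If there are at least two sides, (2.2) shows that their gradients at an interior point are nonzero and have pairwise nonpositive inner products. So there are only finitely many sides.

It remains to show that the sides cover $\partial C$. If they do not, connectedness gives a point $z^*\notin L$ that lies on a side and is a limit of boundary points on no side. By (4.7), $C$ has a unit normal $\nu$ at $z^*$ with

$$\langle\nu,\nabla g_i(z^*)\rangle\le0\quad\text{for all }i. \tag{4.8}$$

In particular, $C$ is not smooth at $z^*$.

Let $N^*$ be the unit normal of a side through $z^*$. Property (4.6) holds for the same wall in all nearby slices. Differentiating its nearest point map shows that the tangent cone of $\mathcal A$ at $z^*$ contains its own projection onto $(N^*)^\perp$. Hence $N^*$ spans an extreme ray of $\mathcal N(z^*)$ and lies in one part.

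Any other part would be orthogonal to $\mathcal R_u$, contrary to (F2). The single part is not isoclinic, since then its projection onto $\mathcal R_u$ would be a ray and $C$ would be smooth at $z^*$. Thus $\mathcal N(z^*)$ is a polyhedral cone in $\mathcal R_u$. It has dimension at least two and contains $\nu$.

Let $N_1$ be any of its extreme unit normals; it is not free. Choose a tangent direction $T\in\mathcal R_u$ orthogonal to $N_1$ and to no other unit normal at $z^*$. Writing $\partial C$ as a graph gives a continuous curve

$$z(\epsilon)=z^*+\epsilon T+o(\epsilon)$$

in $\partial C$. Any limit of unit normals of $\mathcal A$ along this curve is normal at $z^*$ and has nonnegative inner product with $T$. It therefore equals $N_1$. For small $\epsilon>0$, the point $z(\epsilon)$ is thus narrow and has no free normal.

By Lemma 4.6 and connectedness, these points lie in the contact set of one wall. That wall has normal $N_1$ at $z^*$, so its block contains $\mathcal R_u$. A larger block would make $C$ a ball, by Lemma 4.7. Hence the wall gives a side through $z^*$. This holds for every $N_1$, so $\nu$ is a nonnegative combination of the $\nabla g_i(z^*)$. That contradicts (4.8).

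Therefore $C=\bigcap B_i$ is acute. By (4.6), its normals at smooth points are normals of $\mathcal A$. So $P_UC=C_U$, and (W) follows. ∎

**Lemma 4.9:** If a wall has block $\mathcal R_U$, then $\mathcal A=C_U+C'$ for a closed convex set $C'\subset\mathcal R_{U^\perp}$.

**Proof:** Put $C'=\{M\in\mathcal R_{U^\perp}:C_U+M\subset\mathcal A\}$. By (W), the contact set of every wall with this block projects into the interior of $C'$. Also by (W), no unit normal of $C_U$ is free.

Let $M$ be a smooth boundary point of $C'$, with unit normal $N'$. Choose a smooth point $z$ of $C_U$ whose unit normal satisfies $N^TN\ne N'^TN'$; (W) makes this possible. Then

$$\mathbb R_+N\subset\mathcal N(z+M)\subset\mathbb R_+N+\mathbb R_+N'.$$

This cone has dimension at most two, so $z+M\notin L$.

Suppose that $N'$ is not in the cone. Then $z+M$ is narrow, and its normals span an isoclinic subspace. Our choice of $N$ forces the cone to be $\mathbb R_+N$. By Lemma 4.6, $z+M$ is a contact point of a wall. That wall shares an open piece of its boundary with $C_U+\mathcal R_{U^\perp}$, so its block is $\mathcal R_U$. This puts $M$ in the interior of $C'$, a contradiction.

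Every such $N'$ is therefore normal to $\mathcal A$ at $z+M$. By (F1), $\mathcal A\subset C_U+C'$. ∎

**Proof of Theorem 3.2:** First assume (H). By Lemma 4.6, each smooth point has a free normal or is a contact point of a wall.

Fix a wall with block $\mathcal R_U$. By Lemma 4.9, each normal at a smooth point lies in $\mathcal R_U$ or in $\mathcal R_{U^\perp}$. Those in $\mathcal R_U$ are not free, and they belong to walls with this same block. Different blocks are therefore uncoupled from one another and from the free normals at smooth points.

Any two of these free normals satisfy (4.2). Group them by the value of $N^TN$. Each group spans an isoclinic subspace. For members of different groups, (4.2) forces $c=0$, so different groups are uncoupled. All the subspaces obtained are mutually orthogonal, and hence finite in number. By (F1) and (W), $\mathcal A$ is standard.

Good cones with $\dim V\le1$ are plainly standard. At a point outside $V^\perp$, the tangent cone of a good cone is good and has a smaller span of normals. Induction on $\dim V$ therefore supplies (H) and shows that every good cone is standard. An arbitrary good set now satisfies (H) with $L$ empty. The last statement of the theorem follows from Theorem 3.1. ∎

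## 5. Deriving constrained least change secant updates

Distinct coordinate rows are uncoupled, so they may be constrained separately.

**Corollary 5.1:** The least change property holds if each row $z$ of the matrix is subject to one feasible system of the following kinds:

1. bounds $l_j\le z_j\le h_j$, which include sparsity and sign patterns;
2. $z\ge0$ and $\sum z_j=1$;
3. in row $i$, $z_j\le0$ for $j\ne i$ and $\sum z_j\ge\delta$;
4. $z\ge0$ and $\|z\|\le r$.

**Proof:** Each system is acute in its affine hull. In the second, the normals $-e_j+\mathbf 1/n$ have pairwise inner products $-1/n$. The others are immediate. ∎

For a unit vector $b$, the subspace $\{vb^T:v\in\mathbb R^n\}$ is isoclinic. So any closed convex condition on $Ab$, for example on the vector of row sums, is allowed. When $s$ is not parallel to $b$, its update is (2.4). The Hurwitz–Radon spaces of multiples of orthogonal matrices [11] are also isoclinic. One example is the span of $I$ and a skew orthogonal matrix.

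For $n\ge3$, Theorem 3.2 excludes the spectral norm ball, the nuclear norm ball, and the cone on which $M+M^T$ is positive semidefinite. Up to scale, their normals at smooth points include all $uv^T$, all rotations, and all $-ww^T$, respectively. Each family is connected and would have to lie in one $V_i$. None lies in a row or an isoclinic subspace, and none of the three sets is a Frobenius ball.

Sets of symmetric matrices have no interior in $\mathbb R^{n\times n}$ and need a separate argument.

**Theorem 5.2:** Let $n\ge2$, and let $\mathcal A$ be a closed convex subset of the space $S$ of symmetric matrices, with interior in $S$. Then $\mathcal A$ has the least change property if and only if $\mathcal A=\{M\in S:\operatorname{trace}M\in\mathcal I\}$ for a closed interval $\mathcal I$, possibly unbounded.

**Proof:** For given $s$, decompose $S$ orthogonally into

$$S_0=S\cap K_s,\qquad S_1=\{ws^T+sw^T:w\perp s\},\qquad S_2=\mathbb Rss^T.$$

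The map $P_SP_Q$ fixes the $S_0$ component. It moves the $S_1$ component halfway to the value that $y$ prescribes, and sets the $S_2$ component to its prescribed value. Trace bounds do not involve $S_1$. On $S_0\oplus S_2$ they define an acute set paired with a hyperplane, so Lemma 2.1 gives sufficiency.

Conversely, suppose that the unit normal $N\in S$ at a smooth relative boundary point is not a multiple of $I$. Each of its components $N_0,N_1,N_2$ is nonzero for some $s$. By analyticity, all three are nonzero for almost every $s$; fix such an $s$. By Lemma 4.1, the half-space $T=\{M\in S:\langle N,M\rangle\le0\}$ forms an exact pair with $K_s$.

Start this pair from

$$A=N_1/\|N_1\|^2-N_2/\|N_2\|^2\in T.$$

Then $P_EA=0$. The next iterate is $\frac12N_1/\|N_1\|^2-\frac12N$, whose projection onto $E$ is $-\frac12N_0\ne0$. This contradicts (2.1). All normals at smooth points are therefore multiples of $I$, and (F1) completes the proof. ∎

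## 6. Applications of the results

When the constraints are standard, Powell's technique needs no correction terms, whether or not the secant equation can be met. This covers Jacobians with sparsity and bounds, stochastic matrices, and diagonally dominant M-matrices with a prescribed margin. Weighted Frobenius norms require no new argument. For nonsingular weights, $M\mapsto W_1MW_2$ carries secant sets to secant sets, so the theorems apply to $W_1\mathcal AW_2$.

For nonstandard sets within the scope of Theorem 3.2, the iteration misses the least change update for some consistent secant equation. By Theorem 5.2, it can also miss the update on the positive semidefinite cone when $n\ge2$. In these cases a corrected method such as Dykstra's [1] is the appropriate choice.

We have not classified the unsymmetric sets for $n=2$, nor sets without interior beyond those in Theorem 5.2. In particular, the converse for general sparse symmetric constraints is not settled here.
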